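# ON MULTICOLLINEARITY IN KENDALL'S RANK CANONICAL CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank canonical correlation screening inverts the Spearman or Kendall correlation matrix of $q$ responses, and its theory assumes that the smallest eigenvalue is at least a constant multiple of $1/q$. We ask how close to singular these matrices can be when the responses have continuous margins and only their pairwise dependence is limited. Suppose that the mean square contingencies between each response and the others sum to at most $R\ge1$. Spearman's matrix can be singular already for $R=1$ and $q=3$. For Kendall's matrix, we show that the least possible eigenvalue is, up to absolute constants,

$$R^{-2}\sup_{s=2,3,\ldots}\left(R^{2s-1}/q\right)^{1/(2^s-1)}.$$

This order passes through infinitely many power laws, from $R^{-1}q^{-1/3}$ down to the dimension-free floor $R^{-2}$. In particular, the Kendall eigenvalue condition holds throughout the class if and only if $R=O(q^{2/3})$. We also show that a singular Kendall matrix forces a functional relation, with positive probability, between two responses. Under the contingency bound and a minimum signal condition, sure screening follows without an eigenvalue assumption.

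**Key words and phrases:** Canonical correlation, copula, Kendall's tau, mean square contingency, smallest eigenvalue, sure screening property.

## 1. Introduction

The responses in a multi-response study are often strongly related, and a method that uses these relations usually has to invert a correlation matrix. An example is the multi-response rank canonical correlation screening (mRCC) of He, Zhou and Zou (2021). Let $\mathbf Y=(Y_1,\ldots,Y_q)$ be the responses, with Spearman matrix $\mathbf S$ and Kendall matrix $\mathbf T$. The predictors $X_1,\ldots,X_p$ are ranked by the sample version of

$$\omega_k^{\rm mRCC1}=\mathbf r_k^{\rm T}\mathbf S^{-1}\mathbf r_k\qquad\text{or}\qquad\omega_k^{\rm mRCC2}=\boldsymbol\tau_k^{\rm T}\mathbf T^{-1}\boldsymbol\tau_k,\tag{1.1}$$

where $\mathbf r_k$ and $\boldsymbol\tau_k$ contain the rank correlations of $X_k$ with the responses. The sure screening theory in that paper uses the conditions

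$$\text{(C1)}\quad\lambda_{\min}(\mathbf S)\ge c_0/q,\qquad\qquad\text{(C1}'\text{)}\quad\lambda_{\min}(\mathbf T)\ge c_0'/q.$$

The authors explain both as excluding a perfect monotone relation between *two* responses.

For Pearson correlation such an explanation would be incomplete, since many variables can be collinear while every pair is only mildly dependent. This raises the question studied here. *Can a rank correlation matrix be singular, or nearly so, when the dependence between pairs is limited, and how nearly?*

The answer separates the two versions of mRCC. Spearman's matrix can be singular under mild pairwise dependence. For continuous margins, Kendall's matrix is singular only if one response is a function of one other response with positive probability. Our main theorem is the quantitative counterpart. Among laws with continuous margins whose pairwise mean square contingencies have row sums at most $R$, it determines the least possible $\lambda_{\min}(\mathbf T)$ up to absolute constants, for all $q\ge2$ and $R\ge1$. The lower bound needs no parametric model, joint density, smoothness or diagonal dominance.

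Much is known about the spectrum of the *sample* Kendall matrix. Bandeira, Lodhia and Rigollet (2017) found its limiting spectral law for independent components when $q$ is proportional to the sample size. That law is supported in $[1/3,\infty)$, an early sign that Kendall's matrix resists singularity. Bousseyroux, Espana and Smerlak (2025) treated quadratically growing dimension, and Li, Wang and Wang (2023) allowed dependence. For the population matrix, McNeil, Nešlehová and Smith (2022) proved that the attainable matrices form the cut polytope, the convex hull of $\{\mathbf x\mathbf x^{\rm T}:\mathbf x\in\{\pm1\}^q\}$. Hansen (2026) showed that in high dimensions this polytope contains almost all correlation matrices by volume. These results do not say how dependent the pairs must be for $\mathbf T$ to approach singularity, and we know of no earlier answer to that question.

Section 2 recalls the available eigenvalue bounds. Section 3 treats exact singularity and introduces our measure of dependence. Section 4 gives the main theorem and its consequence for screening. The proofs are in the Appendix.

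**Notation.** The responses always have continuous distribution functions $F_j$, and $U_j=F_j(Y_j)$. A prime on a random variable refers to an independent copy of all the variables under discussion. We write $K(\xi)=\operatorname{sgn}(\xi-\xi')$, so that

$$\mathbf a^{\rm T}\mathbf T\mathbf a=E\Big\{\sum_ja_jK(Y_j)\Big\}^2.\tag{1.2}$$

The symbol $\|\cdot\|$ denotes a Hilbert space norm or the corresponding operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius (Hilbert–Schmidt) norm. The letters $c$ and $C$ denote positive absolute constants.

## 2. Existing Eigenvalue Bounds

### 2.1. Diagonal dominance

Gershgorin's theorem gives $\lambda_{\min}(\mathbf T)\ge1-\max_j\sum_{l\ne j}|\tau(Y_j,Y_l)|$. Once the row sums reach one, they give no positive bound. Indeed, for even $q$, averaging $\mathbf x\mathbf x^{\rm T}$ over the balanced sign vectors produces a singular matrix with off-diagonal entries $-1/(q-1)$. It is a Kendall matrix by the theorem of McNeil, Nešlehová and Smith (2022). Thus (C1′) excludes more than pairs with $\tau=\pm1$.

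### 2.2. Comparison with Spearman's matrix

The decomposition of Hoeffding (1948) yields $\mathbf T\succeq\frac23\mathbf S$; see equation (2.4) of Li, Wang and Wang (2023). Hence (C1) implies (C1′). This exchanges one eigenvalue assumption for another, and gives nothing when $\mathbf S$ is singular.

### 2.3. Elliptical copulas

For an elliptical copula with correlation parameter $\boldsymbol\Sigma$, we have $\mathbf T=(2/\pi)\arcsin\boldsymbol\Sigma$ entrywise (Lindskog, McNeil and Schmock (2003)). By the Schur product theorem, $\mathbf T$ dominates a positive multiple of each odd Hadamard power of $\boldsymbol\Sigma$. A general copula has no such formula.

## 3. A New Approach: Pairwise Contingency

### 3.1. Exact singularity

Our first result gives a precise sense in which the pairwise reading of (C1′) is correct.

**Theorem 1.** *Suppose that $\mathbf Y$ has continuous margins, $\mathbf T\mathbf a=\mathbf 0$ and $a_j\ne0$. Then there are Borel functions $g_l$ such that*

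$$\Pr\{Y_l=g_l(Y_j)\text{ for some }l\ne j\}=1.$$

*In particular, $\mathbf T$ is positive definite whenever every bivariate margin has a density.*

### 3.2. Mean square contingency

Theorem 1 suggests using a measure of dependence that becomes infinite when a pair puts mass on a graph. Pearson's mean square contingency $\phi^2(\xi,\eta)$ is the chi-square divergence of the joint law from the product of the margins; see Lancaster (1958). If $(Y_j,Y_l)$ has copula density $c_{jl}$, then

$$\phi^2(Y_j,Y_l)=\int_0^1\!\!\int_0^1\{c_{jl}(u,v)-1\}^2\,dv\,du.$$

For a Gaussian pair with correlation $\rho$, it equals $\rho^2/(1-\rho^2)$. To accommodate tail dependence, we also use the smaller quantity

$$\phi_\circ^2(Y_j,Y_l)=\int_{1/4}^{3/4}\!\!\int_0^1\{c_{jl}(u,v)-1\}^2\,dv\,du.$$

It is finite for nondegenerate $t$ copulas and for Clayton copulas with positive parameter, whose densities are bounded on this strip. Both quantities are taken to be infinite when there is no density.

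No bound on these quantities of the kind used below protects Spearman's matrix.

**Example 1.** We use the hexagonal distribution of Gross and Wagner (1950). Put $\varrho=\max(|y_1|,|y_2|,|y_1+y_2|)$. Let $(Y_1,Y_2)$ have density $\varrho/2$ on $\{\varrho\le1\}$, and let $Y_3=-Y_1-Y_2$. The three variables are exchangeable. Their marginal density on $[-1,1]$ is $y^2/2+2(1-y^2)/4=1/2$. They are thus uniform with sum zero, so $\mathbf S$ is singular.

Each bivariate copula density equals $2\varrho\le2$, and $\varrho$ has density $3\varrho^2$. Therefore $\phi^2(Y_j,Y_l)=2E\varrho-1=1/2$. Appending independent responses gives the same conclusion for every $q\ge3$, with row sums of $\phi^2$ at most one.

## 4. The Smallest Eigenvalue and the Sure Screening Property

For $R\ge1$, we consider the following conditions, of which the second implies the first:

(D1) $\mathbf Y$ has continuous margins and $\sum_{l\ne j}\phi_\circ^2(Y_j,Y_l)\le R$ for every $j$;

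(D2) $\mathbf Y$ has continuous margins and $\sum_{l\ne j}\phi^2(Y_j,Y_l)\le R$ for every $j$.

Define

$$\Gamma(q,R)=\sup_{s=2,3,\ldots}\left(\frac{R^{2s-1}}q\right)^{1/(2^s-1)}.\tag{4.1}$$

Letting $s\to\infty$ shows that $\Gamma\ge1$. Write $\omega(Y_1\mid Y_2,\ldots,Y_q)$ for the Kendall coefficient in (1.1), with $Y_1$ as the predictor and the remaining variables as responses. Then

$$1-\omega(Y_1\mid Y_2,\ldots,Y_q)=\min\{\mathbf a^{\rm T}\mathbf T\mathbf a:a_1=1\}\ge\lambda_{\min}(\mathbf T).\tag{4.2}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $q\ge2$ and $R\ge1$.*

1. *Under Condition* (D1),
$$\lambda_{\min}(\mathbf T)\ge c\,\frac{\Gamma(q,R)}{R^2}\ge\frac{c}{R\min(R,q^{1/3})}.$$

2. *There is a $q$-variate law satisfying Condition* (D2) *for which*
$$\lambda_{\min}(\mathbf T)\le1-\omega(Y_1\mid Y_2,\ldots,Y_q)\le C\,\frac{\Gamma(q,R)}{R^2}.$$

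The $s$th term in (4.1) is at least the next one exactly when $q\le R^{2s-3+2^{1-s}}$. Hence the worst case under either condition is as follows.

| Number of responses | Order of the least possible $\lambda_{\min}(\mathbf T)$ |
|---|---|
| $q\le R^{3/2}$ | $R^{-1}q^{-1/3}$ |
| $R^{3/2}\le q\le R^{13/4}$ | $R^{-9/7}q^{-1/7}$ |
| $R^{13/4}\le q\le R^{41/8}$ | $R^{-23/15}q^{-1/15}$ |
| $\vdots$ | $\vdots$ |
| unrestricted | $R^{-2}$ |

By (4.2), the same orders describe how close the Kendall canonical correlation of one variable with the others can come to one. By Example 1, the corresponding infimum for Spearman's matrix is zero for all $q\ge3$ and $R\ge1$.

**Remark 1.** The difference comes from the sign kernel, which has infinitely many eigenvalues, decaying like $1/k$. To make (1.2) small, the high frequencies of one response must be cancelled by many other responses with smaller weights. Those responses have high frequencies of their own, which must be cancelled in turn. The index $s$ counts the generations in this cascade.

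The first line of the table and the second inequality in part 1 give the following.

**Corollary 1.** *Let $R=R_q\ge1$. Condition* (C1′) *holds with one constant $c_0'$, for all $q$ and all laws satisfying* (D1), *if and only if $R_q=O(q^{2/3})$. The same is true for* (D2).

We now return to screening. Given $n\ge2$ independent observations, estimate each Kendall correlation by averaging the products of signs over pairs of observations. Write $\omega_k=\omega_k^{\rm mRCC2}$. Let $\widehat\omega_k$ be its sample version, with a generalized inverse if necessary, and put $\widehat{\mathcal A}_t=\{k:\widehat\omega_k\ge t\}$.

**Theorem 3.** *Suppose that the responses satisfy Condition* (D1). *For arbitrary predictors and $0<\delta\le1$,*

$$\Pr\Big(\max_{k\le p}|\widehat\omega_k-\omega_k|\ge\delta\Big)\le2(p+1)(q+1)\exp\left\{-\frac{c\,n\delta^2\,\Gamma(q,R)}{qR^2}\right\}.\tag{4.3}$$

*If the set $\mathcal A$ of true predictors satisfies $\min_{k\in\mathcal A}\omega_k\ge t+\delta$, then outside the event in* (4.3),

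$$\mathcal A\subset\widehat{\mathcal A}_t\subset\{k:\omega_k>t-\delta\}.$$

Suppose, for instance, that $\phi_\circ^2(Y_j,Y_l)\le M$ for all $j\ne l$, with $M\ge1$ fixed. Taking $R=Mq$ gives $\lambda_{\min}(\mathbf T)\ge c/(Mq^{4/3})$. Thus mRCC2 is uniformly consistent when $q^{7/3}\log(pq)=o(n)$, even if $\mathbf S$ is singular. The error bound of He, Zhou and Zou (2021) is of order $q^4n^{-\kappa}$ with $\kappa<1/2$. It assumes (C1′), and tends to zero only if $q=o(n^{1/8})$. The better power of $q$ here is due to standard matrix concentration, while Theorem 2 is what replaces the eigenvalue assumption.

**Remark 2.** Sharpness in Theorem 2 refers to the row-sum classes (D1) and (D2). We do not know whether $q^{-4/3}$ is attained in the smaller class where every individual contingency is bounded by a constant. We have not optimized $c$ and $C$.

## Appendix

### A.1. Exact singularity

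**Proof of Theorem 1.** Take $j=1$, and let $\mu_y$ be the conditional law of $\mathbf Y_{-1}=(Y_2,\ldots,Y_q)$ given $Y_1=y$. By (1.2), $\sum_la_lK(Y_l)=0$ almost surely.

Let $B_1,B_2$ be open rational boxes whose projections on every axis are disjoint. On the event $\{\mathbf Y_{-1}\in B_1,\ \mathbf Y_{-1}'\in B_2\}$, the signs $K(Y_l)$ with $l\ge2$ are constant. Hence $K(Y_1)$ is almost surely constant there.

If $\{y:\mu_y(B_1)\mu_y(B_2)>0\}$ had positive probability, the continuity of $Y_1$ would give both values of $K(Y_1)$ positive probability on this event. That set is therefore null. There are countably many pairs of boxes, and they cover all pairs of points that differ in every coordinate. Thus, for almost every $y$, two independent draws from $\mu_y$ almost surely agree in some coordinate.

Choose a Borel map $G$ such that $G(y,V)\sim\mu_y$, where $V$ is uniform and independent of $\mathbf Y$. Almost surely, $Y_l=G_l(Y_1,V)$ for some $l\ge2$. By Fubini's theorem, this remains true with $V$ replaced by a suitable constant $v$. Take $g_l=G_l(\cdot,v)$. The last assertion holds because Borel graphs have planar measure zero. ∎

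### A.2. The lower bound

Assume (D1). Fix a unit vector $\mathbf a\in\mathbb R^q$, and put $\Lambda=\mathbf a^{\rm T}\mathbf T\mathbf a$ and $Q=256R$.

Let $\mathcal K$ be the self-adjoint operator on complex $L^2[0,1]$ with kernel $\mathrm i\operatorname{sgn}(u-v)$. Direct integration shows that the orthonormal basis $\{e^{\mathrm i\pi ku}:k\text{ odd}\}$ diagonalizes $\mathcal K$, with eigenvalues $2/(\pi k)$. Define isometries $V_j:L^2[0,1]\to L^2(\Pr)$ by $V_jf=f(U_j)$, and set

$$A=\sum_ja_jV_j\mathcal KV_j^*.$$

This operator has kernel $\mathrm i\sum_ja_jK(Y_j)$, so $\|A\|_{\rm F}^2=\Lambda$. For $w>0$, let $N_A(w)$ count the eigenvalues of $A$ that are at least $w$, and let

$$N_1(w)=\#\{j:|a_j|>w\},\qquad N_2(w)=\sum_{k\ge1}N_1(kw).$$

**Lemma 1.** *For all $w,x>0$,*

$$N_A\Big(\frac w{8\pi x}\Big)\ge\frac x2N_1(w)-N_2\Big(\frac wQ\Big).\tag{A.1}$$

**Proof of Lemma 1.** If $x<Q$, the right side is nonpositive, because $N_2(w/Q)\ge\lfloor Q\rfloor N_1(w)$. Let $x\ge Q$, and put

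$$m=\lfloor x\rfloor,\qquad t=w/Q,\qquad\gamma=w/(2\pi m),\qquad\mathcal J=\{j:|a_j|>w\}.$$

Let $J=[1/4,3/4]$. The functions $\varphi_k(u)=\sqrt2\,1_J(u)e^{4\pi\mathrm iku}$, for integers $k\ne0$, are orthonormal and orthogonal to $1_J$. They satisfy

$$\mathcal K\varphi_k=\frac1{2\pi k}\{\varphi_k-(-1)^k\sqrt2\,1_J\}.\tag{A.2}$$

For $j\in\mathcal J$, let $\Pi_j$ project onto the span of the $\varphi_k$ with $1\le k\operatorname{sgn}(a_j)\le m$. For other $j$, let $\Pi_j=0$.

Since $2/\{\pi(2k-1)\}\le1/k$ for $k\ge1$, the operator $a_j\mathcal K+tI$ has at most $\nu_j=\#\{k\ge1:|a_j|>kt\}$ negative eigenvalues. The same holds for its compression to $1_J^\perp$. By (A.2), the functions spanning the range of $\Pi_j$ are eigenvectors of this compression, with eigenvalues at least $\gamma+t$. Hence the compression of

$$D_j=a_j\mathcal K+tI-(\gamma+t)\Pi_j$$

also has at most $\nu_j$ negative eigenvalues. Therefore $D_j$ has at most $\nu_j+1$ of them for $j\in\mathcal J$, and at most $\nu_j$ otherwise. Note that $\sum_j\nu_j=N_2(t)$.

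Let $W:\mathbb C^{m|\mathcal J|}\to L^2(\Pr)$ have the selected functions $V_j\varphi_k$ as columns, and let $Z=\sum_lV_l(I-\Pi_l)V_l^*\succeq0$. Summing over $j$ gives

$$A\succeq\gamma WW^*-tZ-B,\qquad B\succeq0,\quad\operatorname{rank}B\le N_2(t)+|\mathcal J|.\tag{A.3}$$

For $l\ne j$, we have $(V_l^*V_j\varphi_k)(v)=\int_J\varphi_k(u)\{c_{jl}(u,v)-1\}\,du$. Bessel's inequality gives $\sum_k\|V_l^*V_j\varphi_k\|^2\le\phi_\circ^2(Y_j,Y_l)$. The terms with $l=j$ contribute to neither of the following quantities, so (D1) yields

$$\|W^*W-I\|_{\rm F}^2\le R|\mathcal J|,\qquad\operatorname{tr}(W^*ZW)\le R|\mathcal J|.$$

Consider three subspaces of $\mathbb C^{m|\mathcal J|}$:

- the spectral subspace of $W^*W$ for $[1/2,\infty)$, of codimension at most $4R|\mathcal J|$;
- the spectral subspace of $W^*ZW$ for $[0,\gamma/(8t)]$, of codimension at most $8tR|\mathcal J|/\gamma\le m|\mathcal J|/4$;
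- the kernel of $BW$, of codimension at most $N_2(t)+|\mathcal J|$.

Their intersection has dimension at least

$$(3m/4-5R)|\mathcal J|-N_2(t)\ge x|\mathcal J|/2-N_2(t).$$

For $v$ in this intersection and $f=Wv$, we have $\|v\|^2\le2\|f\|^2$ and $\|W^*f\|^2\ge\|f\|^2/2$. Thus $W$ is injective there, and (A.3) gives

$$\langle f,Af\rangle\ge\frac\gamma2\|f\|^2-\frac\gamma8\|v\|^2\ge\frac\gamma4\|f\|^2\ge\frac w{8\pi x}\|f\|^2.$$

The min–max principle proves (A.1). ∎

**Proof of Theorem 2, part 1.** Put $\mu=4096\pi^2Q^2\Lambda$. We use the following fact twice: if $\alpha,\beta,\gamma\ge0$ and $\alpha x^2\ge\beta x-\gamma$ for all $x>0$, then $\beta^2\le4\alpha\gamma$.

First, insert $N_A(y)\le\Lambda/y^2$ and $N_2(y)\le\|\mathbf a\|_1/y$ in (A.1). The fact gives

$$N_1(w)\le Dw^{-3/2},\qquad\text{where }D^2=\mu\|\mathbf a\|_1/(4Q).\tag{A.4}$$

In particular, $\mu>0$. Since $N_1\le q$, we have $\|\mathbf a\|_1=\int_0^\infty N_1(w)\,dw\le3q^{1/3}D^{2/3}$. It follows that

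$$D^4\le q(\mu/Q)^3.\tag{A.5}$$

Next, for $t>0$, define

$$\psi_t(w)=\min(w^2,t^{2/3}w^{4/3}),\qquad G(t)=\sum_j\psi_t(|a_j|)=\int_0^\infty\psi_t'(w)N_1(w)\,dw.$$

Integrate (A.1) against $\psi_t'(w)\,dw$. The left side becomes $\sum\psi_t(8\pi x\lambda)$, summed over the positive eigenvalues $\lambda$ of $A$. This is at most $64\pi^2x^2\Lambda$. The last term becomes

$$\sum_j\sum_{k\ge1}\psi_t(Q|a_j|/k)\le\sum_{k\ge1}k^{-4/3}\sum_j\psi_t(Q|a_j|)\le4Q^2G(t/Q).$$

Hence $64\pi^2\Lambda x^2\ge xG(t)/2-4Q^2G(t/Q)$ for all $x>0$, and so

$$G(t)^2\le\mu\,G(t/Q).$$

Because $G(1)=1$, iteration gives $G(Q^{-i})\ge\mu^{1-2^i}$ for every $i\ge0$.

On the other hand, (A.4) gives $G(t)\le D\int_0^\infty\psi_t'(w)w^{-3/2}dw=12Dt^{1/2}$. Take $i=s-2$, raise to the fourth power, and use (A.5):

$$\mu^{4-2^s}\le12^4\,q\,\mu^3Q^{-(2s-1)}.$$

As $256^3>12^4$, this implies $\mu^{2^s-1}\ge R^{2s-1}/q$ for every $s\ge2$. Therefore $\mu\ge\Gamma(q,R)$, which is the first inequality with $c=2^{-28}\pi^{-2}$. The second follows from $s=2$ and $s\to\infty$. ∎

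### A.3. The upper bound

Fix a power of two $r$. A *label* is a random variable that is uniform on $\{0,\ldots,d-1\}$, where $d$ divides $r$. For $U$ uniform on $[0,1)$, write $K_m(U)=K(\lfloor mU\rfloor)$. Then $E\{K(U)-K_m(U)\}^2=1/m$.

The *twins* of a label $\xi$ are the uniform variables

$$U^+=\frac\xi d+\frac{\zeta+V^+}r,\qquad U^-=\frac\xi d+\frac{r/d-1-\zeta+V^-}r.$$

Here $\zeta$ is uniform on $\{0,\ldots,r/d-1\}$ and $V^\pm$ are uniform on $[0,1)$, all new and independent. The twins order the values of $\zeta$ in opposite ways, so

$$K_r(U^+)+K_r(U^-)=2K(\xi),\qquad\phi^2(U^+,U^-)=r-1.\tag{A.6}$$

Cancelling a ranking against a partly reversed copy is a device of McGarvey (1953). The next lemma cancels the finer scales, using labels with a small total dependence on $U$.

**Lemma 2.** *Let $L,H$ be powers of two with $2\le L\le H$ and $8\le H\le r$, and let $U$ be uniform. There exist at most $4HL$ labels $\eta$, each with $4r/H$ values, and real weights $b_\eta$ with the following properties.*

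(a) *The labels come in quadruples, each a function of $U$ and its own independent auxiliary variable. Each single label is independent of $\lfloor4U\rfloor$.*

(b) $\sum_\eta\phi^2(U,\eta)\le192r$ *and* $\sum_\eta b_\eta^2\le4L/H$.

(c) *The remainder $\Delta=K(U)-K_r(U)-\sum_\eta b_\eta K(\eta)$ is a function of $(U,U')$, with*

$$E\big(\Delta\mid\lfloor rU\rfloor,\lfloor rU'\rfloor\big)=0,\qquad E\Delta^2\le7/(rL).$$

**Proof of Lemma 2.** Let $k=r/H$ and $L=2^\ell$. At level $i=0,\ldots,\ell-1$, put

$$m=r2^i,\qquad h=h_i=H2^{-\lfloor\min(i,\ell-i)/3\rfloor}.$$

Then $h\ge H^{5/6}>4$ and $hk\le m$. Split the leading binary digits of $U$ into consecutive blocks $x,y,z,\varepsilon$, taking $h$, $k$, $m/(hk)$ and $2$ values, respectively. Regard $y$ as an element of $\{0,\ldots,k-1\}$. We have

$$K_{2m}(U)-K_m(U)=1\{x=x',y=y',z=z'\}(\varepsilon-\varepsilon').\tag{A.7}$$

Also, $1\{x=x'\}=h^{-1}\sum_\chi\chi(x)\chi(x')$, where $\chi$ runs over the $h$ Walsh characters. Discard the four characters that depend only on the first two digits.

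For each remaining $\chi$ and each value $z_0$ of $z$, take a new variable $Z$, uniform on $\{0,\ldots,4k-1\}$. For $\alpha,\beta\in\{\pm1\}$, define

$$\eta_{\alpha\beta}=\begin{cases}4y+1+\alpha\chi(x),&z=z_0,\ \varepsilon=0,\\4y+2+\beta\chi(x),&z=z_0,\ \varepsilon=1,\\Z,&z\ne z_0,\end{cases}$$

and give this label the weight $\alpha\beta/(2h)$. Conditionally on the first two digits of $U$, the variables $\chi(x),y,z,\varepsilon$ are independent and uniform. Thus each label is conditionally uniform, which proves (a).

Level $i$ contains at most $4m/k=4H2^i$ labels, so there are at most $4HL$ in all. Each label at level $i$ has $\phi^2(U,\eta)=(hk/m)(4k-1)$. Since $\sum_ih_i\le12H$ and $h_i\ge H2^{-(\ell-i)/3}$,

$$\sum_\eta\phi^2(U,\eta)\le16k\sum_ih_i\le192r,\qquad\sum_\eta b_\eta^2\le\sum_i\frac{H2^i}{h_i^2}\le\frac LH\sum_{j\ge1}2^{-j/3}\le\frac{4L}H.$$

This proves (b).

The sum $\sum_{\alpha,\beta}\alpha\beta K(\eta_{\alpha\beta})$ vanishes unless $K(\eta_{\alpha\beta})$ depends on both $\alpha$ and $\beta$. That requires $z=z'=z_0$, $y=y'$ and $\varepsilon\ne\varepsilon'$. Using $\sum_{\alpha,\beta}\alpha\beta\operatorname{sgn}(1+\beta-\alpha)=2$, we obtain

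$$\sum_{\alpha,\beta}\alpha\beta K(\eta_{\alpha\beta})=2\chi(x)\chi(x')\,1\{y=y',\,z=z'=z_0\}(\varepsilon-\varepsilon').$$

The labels at level $i$ therefore reproduce (A.7), apart from the contribution of the discarded characters,

$$\Delta_i=\frac4h\,1\{\lfloor4U\rfloor=\lfloor4U'\rfloor,\,y=y',\,z=z'\}(\varepsilon-\varepsilon').$$

Hence $\Delta=\sum_i\Delta_i+\{K(U)-K_{rL}(U)\}$. These terms are martingale differences as the digits of $(U,U')$ after position $\log_2r$ are revealed. Moreover, $E\Delta_i^2=2/(hm)$ and $h_i\ge H2^{-i/3}$. Consequently,

$$E\Delta^2\le\frac2{rH}\sum_{i\ge0}2^{-2i/3}+\frac1{rL}\le\frac7{rL}.\qquad∎$$

**Proof of Theorem 2, part 2.** It suffices to use at most $q$ responses, because independent ones can be appended. If $R<2^{11}$, independent responses already satisfy the bound.

Otherwise, let $r$ be the largest power of two with $2^{11}r\le R$. Write $\Gamma=\Gamma(q,R)$, and let $1/\theta$ be the power of two in $[2\Gamma,4\Gamma)$. If $r\theta<16$, use the twins of a constant label. With $\mathbf a=(1,1)^{\rm T}$, they give $\mathbf a^{\rm T}\mathbf T\mathbf a=2/r\le32/(r^2\theta)$, as required.

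Now suppose that $r\theta\ge16$. Define

$$L_g=(r/8)\,\theta^{2^{g-1}},\qquad\text{so that}\qquad L_{g+1}=8L_g^2/r.$$

Let $s\ge2$ be the first index with $L_s\le1$. Put $H_g=r$ for $g\le s-2$, and $H_{s-1}=8L_{s-1}^2\le r$. Lemma 2 applies to $(L_g,H_g)$ for every $g<s$.

*Construction.* Generation 1 consists of one constant label, the root. Every label receives twins. For a label in generation $g<s$, apply Lemma 2 with $(L_g,H_g)$ to each of its twins. The resulting labels are its children, and belong to generation $g+1$. All auxiliary variables are new and independent. The responses are all the twins, and $Y_1$ is a twin of the root.

*Number of responses.* Let $q_g$ count the twins of a label in generation $g$ and of all its descendants. Then $q_s=2$ and

$$q_g\le2+8H_gL_gq_{g+1}\le9H_gL_gq_{g+1}.$$

Here $H_gL_g=r^2\theta^{2^{g-1}}/8$ for $g\le s-2$, and $H_{s-1}L_{s-1}=r^3\theta^{3\cdot2^{s-2}}/64$. Therefore

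$$q_1\le(9/8)^{s-2}r^{2s-1}\theta^{2^s-1}\le R^{2s-1}\Gamma^{-(2^s-1)}\le q.$$

*Condition* (D2). A label that has children is either the root or has four values. In the latter case it equals $\lfloor4U^\pm\rfloor$. By Lemma 2(a), each child $\eta$ is therefore independent of its parent $\xi$.

Given $\xi$, the child $\eta$ is also independent of all responses outside the subtree rooted at $\xi$. It follows that $\eta$ and its twins are unconditionally independent of those responses. Hence two responses can be dependent only if their labels are equal, are parent and child, or have the same parent.

Fix a response $U$ with label $\xi$. We use the data processing inequality for $\phi^2$, and the bound $\phi^2(\cdot,\xi)\le d-1$ for a label with $d$ values. The other twin of $\xi$ contributes less than $r$, by (A.6). So does each of the two twins of the parent of $\xi$, and each of the six twins of the other labels in its quadruple.

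Every remaining response $U^*$ that depends on $U$ is a twin of a label $\eta$ that is either a child of $\xi$ or a sibling from another quadruple. Let $\widetilde U$ be the response from which $\eta$ was generated. Then $U,\widetilde U,\eta,U^*$ is a Markov chain, so $\phi^2(U,U^*)\le\phi^2(\widetilde U,\eta)$. There are at most four possible $\widetilde U$, and each $\eta$ has two twins. By Lemma 2(b), the row sum is at most $9r+8\cdot192r\le R$.

*The approximate linear relation.* For each label $\xi$, define recursively

$$\mathcal S(\xi)=\frac12\sum_\pm\Big\{K(U^\pm)-\sum_{\eta\text{ from }U^\pm}b_\eta\,\mathcal S(\eta)\Big\},\qquad\mathcal E(\xi)=\mathcal S(\xi)-K(\xi),$$

where the inner sum is empty in generation $s$. Each $\mathcal S(\xi)$ is a linear combination of the signs $K(Y_j)$. Let $e_g=E\,\mathcal E(\xi)^2$ for a label in generation $g$.

By (A.6), in generation $s$ we have $E\{\mathcal E(\xi)\mid\xi,\xi'\}=0$ and $e_s\le1/r$. In earlier generations,

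$$\mathcal E(\xi)=\frac12\sum_\pm\Big\{\Delta^\pm-\sum_{\eta\text{ from }U^\pm}b_\eta\,\mathcal E(\eta)\Big\}.$$

We argue by downward induction on $g$. Given both copies of the twins and children of $\xi$, the variables $\mathcal E(\eta)$ are independent with mean zero. Lemma 2 then gives $E\{\mathcal E(\xi)\mid\xi,\xi'\}=0$ and

$$re_g\le\frac7{L_g}+\frac{4L_g}{H_g}\,re_{g+1}.$$

With our choice of $L_g$ and $H_g$, this implies $re_g\le14/L_g$ for every $g<s$.

At the root, $K(\xi)=0$, and $2\mathcal S(\xi)=2\mathcal E(\xi)$ has coefficient one on $K(Y_1)$. By (1.2) and (4.2),

$$1-\omega(Y_1\mid Y_2,\ldots,Y_q)\le4e_1\le\frac{448}{r^2\theta}\le C\,\frac\Gamma{R^2}.\qquad∎$$

### A.4. Sure screening

**Lemma 3.** *Let $\widehat{\mathbf M}$ be a U-statistic of order two whose kernel $\mathbf h$ takes values in the symmetric $D\times D$ matrices. If $\|\mathbf h-E\mathbf h\|\le b$ and $\|E(\mathbf h-E\mathbf h)^2\|\le v$, then for $\epsilon>0$,*

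$$\Pr(\|\widehat{\mathbf M}-E\mathbf h\|\ge\epsilon)\le2D\exp\left\{-\frac{\lfloor n/2\rfloor\epsilon^2}{2v+2b\epsilon/3}\right\}.$$

**Proof of Lemma 3.** Let $\overline{\mathbf Z}$ be the mean of $N=\lfloor n/2\rfloor$ independent copies of $\mathbf h-E\mathbf h$. For $0<\theta<3/b$, Tropp (2015, Lemmas 3.5.1 and 6.6.2) gives

$$E\operatorname{tr}\exp(\pm\theta N\overline{\mathbf Z})\le D\exp\{N\theta^2v/(2-2b\theta/3)\}.$$

The centered U-statistic is an average of such means over permutations of the sample (Hoeffding (1963)). Since the trace exponential is convex, it satisfies the same bound. Apply Markov's inequality with $\theta=\epsilon/(v+b\epsilon/3)$. ∎

**Proof of Theorem 3.** Put $d=q/\lambda_{\min}(\mathbf T)$ and $\mathbf z=\mathbf T^{-1/2}(K(Y_1),\ldots,K(Y_q))^{\rm T}$. Then $E\mathbf z\mathbf z^{\rm T}=\mathbf I$ and $\|\mathbf z\|^2\le d$. Let $\widehat{\mathbf M}$ and $\widehat{\mathbf v}_k$ be the U-statistics with kernels $\mathbf z\mathbf z^{\rm T}$ and $K(X_k)\mathbf z$, and let $\mathbf v_k=E\widehat{\mathbf v}_k$.

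Take $\epsilon=\delta/5$. Apply Lemma 3, with $b=2d$ and $v=d$, to $\widehat{\mathbf M}$ and to the symmetric $(q+1)\times(q+1)$ dilations of the $\widehat{\mathbf v}_k$. Outside an event of probability at most $2(p+1)(q+1)e^{-n\epsilon^2/(8d)}$,

$$\|\widehat{\mathbf M}-\mathbf I\|<\epsilon,\qquad\max_k\|\widehat{\mathbf v}_k-\mathbf v_k\|<\epsilon.$$

In that case $\|\widehat{\mathbf M}^{-1/2}-\mathbf I\|\le\epsilon$. We have $\omega_k=\|\mathbf v_k\|^2$ and $\widehat\omega_k=\|\widehat{\mathbf M}^{-1/2}\widehat{\mathbf v}_k\|^2$. Both are at most one, being mean squares of least squares projections of $K(X_k)$. Thus

$$|\widehat\omega_k-\omega_k|\le2\|\widehat{\mathbf M}^{-1/2}\widehat{\mathbf v}_k-\mathbf v_k\|\le2\{\epsilon(1+\epsilon)+\epsilon\}<\delta.$$

Part 1 of Theorem 2 bounds $d$ and gives (4.3). The two inclusions follow from the definition of $\widehat{\mathcal A}_t$. ∎
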